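# Statistical guarantees for constrained low-tubal-rank tensor recovery with an overestimated number of outliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** The constrained tubal rank and sparsity (CTSD) model denoises hyperspectral images by least squares, with a tubal rank constraint on the image and $l_0$ and $l_\infty$ constraints on the sparse noise. Its proximal alternating minimization (PAM) algorithm is known to reach a critical point, but this does not say that the clean image is recovered. We study recovery under Gaussian noise and randomly located outliers, when the $l_0$ budget exceeds the number of outliers by a fixed fraction of the entries.

(1) Suppose that the outliers are symmetric and unimodal, or are large and occupy less than half of the entries. For tensors of any size and without incoherence, every global minimizer obeys error bounds with no term proportional to the budget. For uniform outliers these bounds are minimax up to logarithms.

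(2) Suppose that the outliers are symmetric and unimodal, and that the tensor is incoherent, $n\times n\times n_3$, of constant multi-rank and not small compared with the $l_\infty$ bound. Let the rank, the incoherence and $n_3$ be $n^{o(1)}$. We determine the exact asymptotic error of every global minimizer.

(3) In the same regime, PAM with very small proximal weights goes from zero to the global minimizers in $O(\log n)$ iterations, up to a vanishing fraction of their statistical error. This needs a Gaussian level of at least $n^{-1/2+\varepsilon}$ times the $l_\infty$ bound, and a continuation scheme handles smaller levels.

(4) Without the $l_\infty$ constraint, statement (2) is false.

**Keywords:** Tensor tubal rank; Non-convex optimization; Least trimmed squares; Mixed noise

## 1. Introduction

A hyperspectral image (HSI) with mixed noise is commonly modeled as
$$\mathcal X=\mathcal L^\star+\mathcal S^\star+\mathcal N\in\mathbb R^{n_1\times n_2\times n_3},\tag{1}$$
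where $\mathcal L^\star$ is the clean image, $\mathcal S^\star$ contains the outliers, and $\mathcal N$ is Gaussian with entries of variance $\sigma^2$. The tensor singular value decomposition (t-SVD) [2] describes the redundancy of $\mathcal L^\star$ through the tubal rank. For $\sigma=0$, exact recovery is known for the tensor nuclear norm program [3] and for scaled gradient descent [4].

For $\sigma>0$, the sharpest results concern surrogates of the rank or of the $l_0$ norm. The matrix bounds in [5,6] contain a term proportional to the number of outliers. Chen et al. [7] remove it for random outliers in $n\times n$ matrices, when the outlier fraction is $O(1/\log n)$. D'Orsi et al. [8] allow any fixed fraction of symmetric outliers. Their Huber estimator constrains the entries of $\mathcal L$, and its error bound grows with the signal amplitude. Quantile losses with a warm start are analyzed for the Tucker model in [9].

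Other methods constrain the rank and the $l_0$ norm directly. GoDec [10] does this for matrices, and [11] gives a recent convergence analysis of $l_0$ alternating minimization. In regression, the corresponding estimator is least trimmed squares [12,13], and hard thresholding is consistent under oblivious outliers [14].

### 1.1. Problems and motivations

Zhao et al. [1] proposed the CTSD model
$$\min_{\mathcal L,\mathcal S}\|\mathcal X-\mathcal L-\mathcal S\|_F^2\quad\text{s.t.}\quad \mathcal L\in\mathcal C=\{\operatorname{rank}_t\le r\},\quad \mathcal S\in\mathcal D=\{\|\cdot\|_0\le q,\ \|\cdot\|_\infty\le c\}.\tag{2}$$
They solve it by PAM, which starts from $\mathcal L^0=\mathcal S^0=0$ and iterates
$$\mathcal L^{t+1}=P_{\mathcal C}\Big(\frac{\mathcal X-\mathcal S^t+\vartheta_1\mathcal L^t}{1+\vartheta_1}\Big),\qquad \mathcal S^{t+1}=P_{\mathcal D}\Big(\frac{\mathcal X-\mathcal L^{t+1}+\vartheta_2\mathcal S^t}{1+\vartheta_2}\Big).\tag{3}$$
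Their convergence theorem leaves two questions open.

(1) *Statistical aspect:* Is a global minimizer close to $\mathcal L^\star$? The model has $q$ free parameters in $\mathcal S$ and no incoherence constraint on $\mathcal L$, and the right $q$ is unknown. If $\sigma=0$ and $q$ is overestimated, the answer is no: whole slices of $\mathcal L^\star$ can be altered and the change charged to $\mathcal S$.

(2) *Computational aspect:* Does PAM approach a global minimizer, and how fast?

### 1.2. Contributions

We assume independent outliers and a budget $q$ that is a fixed fraction of the entries, larger than the outlier rate. The precise noise models are given in Section 2.

- For every $\sigma>0$ and all tensor sizes, we bound the error of the global minimizers without incoherence (Theorem 1).
- For symmetric unimodal outliers and the incoherent regime (H) of Section 3.2, in which $n_3=n^{o(1)}$, we find their exact asymptotic error (Theorem 2).
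- In that regime, we show that PAM with small proximal weights attains this error in $O(\log n)$ iterations. Continuation is used when $\sigma/c$ is very small (Theorem 3).
- We show that the $l_\infty$ constraint is statistically necessary, by an example of tubal rank one (Theorem 4).

To our knowledge, these are the first statistical guarantees for (2), also in the matrix case $n_3=1$.

### 1.3. Paper organization

Section 2 gives the noise models and two tools. Section 3 analyzes the global minimizers and PAM. Section 4 discusses the parameters $q$ and $c$, and Section 5 concludes.

## 2. Notations and preliminaries

We write $N=n_1n_2n_3$, $\Lambda=\log N$ and $d=r(n_1+n_2-r)n_3$. Entries are indexed by $e$. A *row* is a horizontal slice and a *column* is a lateral slice.

The Fourier slices of a tensor are its frontal slices after the discrete Fourier transform of each tube. The t-product $*$ multiplies them one by one. The tubal rank is their largest rank, and $\|\cdot\|$ is their largest spectral norm. The projection $P_{\mathcal C}$ truncates the SVD of each Fourier slice [2].

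Let $\Xi=\mathcal S^\star+\mathcal N$ have entries $\xi_e$. All entries of $\mathcal S^\star$ and $\mathcal N$ are independent, and $\sigma>0$. Each entry of $\mathcal S^\star$ is an outlier with probability $\rho$ and is zero otherwise. We consider two models.

**(A)** $\rho<1$, and the outliers have a common symmetric unimodal law.

**(B)** $\rho<1/2$, and the outliers have modulus at least $4\sigma\sqrt\Lambda$. Their laws are otherwise arbitrary and may vary with the entry.

Let $c_0\le\infty$ bound the moduli of the outliers. Throughout,
$$q=\lfloor\beta N\rfloor\ \text{ with }\ \rho<\beta<1,\qquad c_0+4\sigma\sqrt\Lambda\le c\le\infty.\tag{4}$$
The numbers $\rho,\beta$ are fixed and $N$ is large. The constants $C,\gamma>0$ depend only on $\rho,\beta$ and on fixed exponents. In all lemmas, propositions and proofs we scale so that $\sigma=1$, and $Z$ is a standard normal variable.

For a tensor $\mathcal L$, put $\Delta=\mathcal L-\mathcal L^\star$ and define
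$$F(\mathcal L)=\min_{\mathcal S\in\mathcal D}\|\mathcal X-\mathcal L-\mathcal S\|_F^2,\qquad Q(\Delta)=\sum_e\min(\Delta_e^2,\sigma^2).$$
Let $\tau(\mathcal L)$ be the $q$-th largest modulus among the residuals $x_e=\xi_e-\Delta_e$. Set
$$\ell_\tau(x)=\min(x^2,\tau^2),\qquad p(x)=(|x|-c)_+^2,\qquad \Phi_\tau(\mathcal L)=\sum_e\big[\ell_\tau(x_e)+p(x_e)\big].$$

**Lemma 1.** If $\tau=\tau(\mathcal L')\le c$, then $F(\mathcal L)-F(\mathcal L')\ge\Phi_\tau(\mathcal L)-\Phi_\tau(\mathcal L')$ for every $\mathcal L$.

*Proof.* An entry outside the support of $\mathcal S$ costs $x^2\ge\ell_\tau(x)+p(x)$. An entry inside it costs at least $p(x)\ge\ell_\tau(x)+p(x)-\tau^2$. Hence $F\ge\Phi_\tau-q\tau^2$. At $\mathcal L'$, selecting the $q$ largest residuals gives equality. $\square$

Define $\tau_\pm$ by $\mathbb P(|Z|>2\tau_-)=\beta$ and $\mathbb P(|Z|>\tau_+/2)=(\beta-\rho)/(1-\rho)$. We have
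$$\mathbb P(|Z|>\tau)\le\mathbb P(|\xi_e|>\tau)\le\rho+(1-\rho)\mathbb P(|Z|>\tau).$$
Hoeffding's inequality and a Gaussian tail bound therefore show that, with probability at least $1-N^{-3}$,
$$\tau(\mathcal L^\star)\in[\tau_-,\tau_+],\qquad \|\Xi\|_\infty\le c-\sqrt\Lambda,\qquad \tau_+\le c.\tag{5}$$

Our second tool is Warren's bound [15]: $M\ge k$ real polynomials of degree at most $D$ in $k$ variables have at most $(8eDM/k)^k$ sign patterns, zeros included. It was applied to low-rank matrices in [16]. Its advantage here is that it needs no bound on the size of the parameters.

**Lemma 2.** Let $f_e(\theta,\xi_e)$ be uniformly bounded functions, with $\theta$ in a deterministic subset of $\mathbb R^k$ and $k\le N^2$. Suppose that, for each $\xi_e$, the function $f_e$ is a polynomial of bounded degree on each sign cell of a bounded number of polynomials of bounded degree. Put
$$Y=\sup_\theta\Big|\sum_e(f_e-\mathbb Ef_e)\Big|,\qquad U=\sup_\theta\sum_ef_e^2.$$
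Then $\mathbb EY\le C(\sqrt{k\Lambda}\,\mathbb E\sqrt U+1)$. If $U\le u$ surely, then $Y\le C(\sqrt{k\Lambda u}+1)$ with probability at least $1-N^{-5}$. Here $C$ also depends on the stated bounds.

*Proof.* Fix $\Xi$. The vector $(\lfloor Nf_e\rfloor)_e$ is determined by the signs of $O(N^2)$ polynomials in $\theta$, so it takes at most $e^{Ck\Lambda}$ values. Thus the vectors $(f_e)_e$ have an $l_1$-net of radius one and of that cardinality. For independent random signs $\epsilon_e$ and $t>0$,
$$\mathbb E_\epsilon\exp\Big(t\sup_\theta\Big|\sum_e\epsilon_ef_e\Big|\Big)\le2\exp\big(Ck\Lambda+t+t^2U/2\big).$$
Both claims follow from the symmetrization inequality [17, Lemma 2.3.1], by Jensen's and Markov's inequalities respectively. $\square$

## 3. Accuracy of CTSD and of PAM

### 3.1. Error bounds without incoherence

**Theorem 1.** Assume (4), and either (A) or (B). Let $\mathcal L^\star$ be arbitrary. With probability at least $1-N^{-2}$, every $\mathcal L\in\mathcal C$ satisfies
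$$Q(\Delta)\le C\big(\sigma^2d\Lambda+\Gamma\big),\qquad \|\Delta\|_F^2\le C\frac{c^2}{\sigma^2}\big(\sigma^2d\Lambda+\Gamma\big),\tag{6}$$
where $\Gamma=(F(\mathcal L)-F(\mathcal L^\star))_+$. In particular, if $\mathcal L^\star\in\mathcal C$, then (6) holds with $\Gamma=0$ for every global minimizer.

**Remark 1.** For a global minimizer with $\mathcal L^\star\in\mathcal C$, at most $Cd\Lambda$ entries are wrong by more than $\sigma$. The others have total squared error at most $C\sigma^2d\Lambda$. Neither bound involves the amplitudes of the signal or of the outliers.

**Remark 2.** For uniform outliers on $[-c_0,c_0]$, fixed $\rho>0$ and $c=O(c_0+\sigma\sqrt\Lambda)$, both bounds are minimax over $\mathcal C$ up to logarithms. Indeed, $\mathcal C$ contains all tensors supported on $r$ rows or on $r$ columns. This gives at least $d/2$ free entries, each observed once.

If these entries are independent random signs times $\sigma$, each sign is misjudged with probability bounded below. Hence $\mathbb EQ\ge\gamma\sigma^2d$ for every estimator. If they are signs times $c_0/2$, the two laws of an observation share mass at least $\rho/2$. Hence $\mathbb E\|\Delta\|_F^2\ge\gamma c_0^2d$.

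The proof of Theorem 1 rests on the following lemma.

**Lemma 3.** Let $\mathcal A$ be a family of arrays on a fixed set of entries, parametrized by polynomials of degree at most two in $k\le2N$ variables. With probability at least $1-N^{-4}$, for all $\Delta\in\mathcal A$ and $\tau\in[\tau_-,\tau_+]$,
$$\sum_e\big[\ell_\tau(\xi_e-\Delta_e)-\ell_\tau(\xi_e)\big]\ge\gamma Q(\Delta)-Ck\Lambda.$$

*Proof.* Firstly, we bound $R_e(t)=\mathbb E[\ell_\tau(\xi_e-t)-\ell_\tau(\xi_e)]$ from below. For purely Gaussian noise it equals
$$G(t)=\int_0^\tau2s\,\big[\mathbb P(|Z|\le s)-\mathbb P(|Z-t|\le s)\big]\,ds.$$
This function is even and increases with $|t|$. Uniformly in $\tau$, it is at least a constant times $\min(t^2,1)$. Moreover $0\le G(\infty)-G(t)\le\tau^2\,\mathbb P(|Z|\ge|t|-\tau)$.

Under (A), an outlier plus Gaussian noise is symmetric and unimodal. Its contribution to the analogous integral is nonnegative, so $R_e\ge(1-\rho)G$.

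Under (B), an outlier of value $s$ contributes $G(t-s)-G(s)\ge-G(\infty)$. Since $\rho<1/2$, there is a constant $t_0$ such that $R_e(t)$ is bounded below by a positive constant for $|t|\ge t_0$. For $|t|\le t_0$, the contribution is at least $-1/N$, because $|s|\ge4\sqrt\Lambda$.

In both models, therefore, $R_e(t)\ge2\gamma\min(t^2,1)-1/N$.

Secondly, each summand is at most $C\min(|\Delta_e|,1)$ in modulus. Apply Lemma 2 to the sets $\{Q(\Delta)\le2^j\}$ for $1\le2^j\le2N$, with $\tau$ as one more parameter. The sum differs from its mean by at most
$$C\big(\sqrt{k\Lambda(Q+1)}+1\big)\le\gamma Q+C'k\Lambda.\qquad\square$$

*Proof of Theorem 1.* The tensors in $\mathcal C$ are the t-products of two factors with $r(n_1+n_2)n_3\le2d$ entries in total. By (5), $p(\xi_e)=0$ for all $e$. Lemma 1 with $\mathcal L'=\mathcal L^\star$ and Lemma 3 give
$$\gamma Q(\Delta)+\sum_ep(x_e)\le\Gamma+Cd\Lambda.$$
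This proves the first bound. At most $Q(\Delta)$ entries have $|\Delta_e|>1$, and each satisfies $|\Delta_e|\le2c+\sqrt{p(x_e)}$. Hence $\|\Delta\|_F^2\le(1+8c^2)Q(\Delta)+2\sum_ep(x_e)$. $\square$

### 3.2. Exact error of the global minimizers and of PAM

From now on we assume (A) and the following condition.

**(H)** We have $n_1=n_2=n\to\infty$, and every Fourier slice of $\mathcal L^\star$ has rank exactly $r$. The rows of its left and right singular vector matrices have squared norm at most $h=\mu r/n$, where $\mu rn_3=n^{o(1)}$. The smallest nonzero singular value $\Theta$ over all slices satisfies $\Theta\ge c\,n^{1-o(1)}$.

The last requirement holds for a well-conditioned tensor with entries of order $c$. We write **(H′)** for the weaker condition with $\sigma$ in place of $c$. It allows $c=\infty$.

Let $g$ be the density of $\xi_e$, and define $\tau_0$ by $\mathbb P(|\xi_e|>\tau_0)=\beta$. Put
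$$\psi_\tau(x)=x\,\mathbf 1\{|x|\le\tau\},\qquad a=1-\beta-2\tau_0g(\tau_0),\qquad b=\mathbb E\psi_{\tau_0}(\xi_e)^2.$$
Let $\mathcal P_U,\mathcal P_V$ be the tensors whose Fourier slices project onto the column and row spaces of those of $\mathcal L^\star$. The tangent space $T$ of $\mathcal C$ at $\mathcal L^\star$ has dimension $d$, and its projector is
$$P_T\mathcal E=\mathcal E*\mathcal P_V+\mathcal P_U*\mathcal E*(\mathcal I-\mathcal P_V).$$
Finally, let $\Delta^\circ=a^{-1}P_T\,\psi_{\tau_0}(\Xi)$, where $\psi_{\tau_0}$ acts entrywise.

**Theorem 2.** Assume (4), (A) and (H). With probability tending to one, every global minimizer $\hat{\mathcal L}$ of (2) satisfies
$$\|\hat{\mathcal L}-\mathcal L^\star-\Delta^\circ\|_F=o(\sigma\sqrt d),\qquad \|\hat{\mathcal L}-\mathcal L^\star\|_F^2=(1+o(1))\,\frac{b}{a^2}\,d.\tag{7}$$
The factor $b/a^2$ lies between $\gamma\sigma^2$ and $C\sigma^2$. No lower bound on $\sigma/c$ is needed.

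**Theorem 3.** Assume (4), (A) and (H).

(i) Let $\sigma\ge c\,n^{-1/2+\varepsilon}$ for a fixed $\varepsilon>0$, and let $0\le\vartheta_1,\vartheta_2\le\sigma N^{-3}/(c+\|\mathcal L^\star\|_\infty)$. With probability tending to one, the iterates (3) satisfy (7) uniformly for all $t\ge C\log n$.

(ii) Let $\sigma_-\le\sigma$ be known, with $J=\lceil\log_2(c/\sigma_-)\rceil=n^{o(1)}$. Let $\mathcal Z$ be an independent standard Gaussian tensor. For $j=0,\dots,J$, run $C\log n$ iterations on $\mathcal X+2^{-j}c\mathcal Z$, with zero weights and no $l_\infty$ constraint. Then run $C\log n$ such iterations on $\mathcal X$. The first stage starts from zero, and each later stage starts with an $\mathcal S$-step from the preceding output. With probability tending to one, the final output satisfies (7).

In both cases the computed tensor $\mathcal L$ satisfies $\|\mathcal L-\hat{\mathcal L}\|_F=o(\|\hat{\mathcal L}-\mathcal L^\star\|_F)$ for every global minimizer $\hat{\mathcal L}$.

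The proofs have two parts. We first show that the iteration contracts in a region where no row or column has a large error. We then show that every global minimizer lies in this region.

We write $x\preceq y$ for $x\le n^{o(1)}y$, where the factor is deterministic and does not depend on the tensor considered. Thus $d\preceq n$ and $h\preceq1/n$. Factors $r$ and $n_3$ are absorbed, so Frobenius and spectral norms are interchangeable for tubal rank $O(r)$.

Let $\mathcal E_i\in\mathbb R^{nn_3}$ be the $i$-th row of $\mathcal E$. Let $|\!|\!|\mathcal E|\!|\!|$ be the largest Euclidean norm of a row or a column. Every statement about rows below also holds for columns.

The map $\Pi x=x*\mathcal P_V$ is the orthogonal projector onto a subspace $\mathbb V$ of dimension $rn_3$. Its diagonal entries are at most $h$. From this and the incoherence of the column spaces,
$$\|\Pi x\|_\infty\le\sqrt h\|x\|_2,\qquad \|\Pi x\|_2\le\sqrt h\|x\|_1,\qquad \|(\mathcal P_U*\mathcal E)_i\|_2\le\sqrt h\|\mathcal E\|_F.\tag{8}$$
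If $\mathcal E$ has at most $k$ nonzero entries in each row and column, the middle inequality gives
$$\|P_T\mathcal E\|_F\le2\sqrt{hk}\,\|\mathcal E\|_F.\tag{9}$$

We record three facts about the noise. Firstly, $g$ is even and has uniformly bounded derivatives. So $M_\tau(t)=-\mathbb E\psi_\tau(\xi_e-t)=-\int_{-\tau}^\tau x\,g(x+t)\,dx$ satisfies
$$|M_\tau(t)-at|\le C\big(|\tau-\tau_0|+|t|\big)|t|\qquad(\tau_-\le\tau\le\tau_+).\tag{10}$$
Since $R_e'=2M_\tau$ and $R_e\ge(1-\rho)G$, we have $\gamma\le a<1$. Also $\gamma\le b\le C$.

Secondly, $g$ is bounded below near $\tau_0$. By concentration of the empirical distribution, with probability $1-O(1/n)$,
$$|\tau(\mathcal L)-\tau_0|\le\|\Delta\|_\infty+n^{-1/2},\qquad \tau(\mathcal L)=\tau_0+o(1)\ \text{ whenever }Q(\Delta)=o(N).\tag{11}$$

Thirdly, $\|P_T\psi_{\tau_0}(\Xi)\|_F^2$ has mean $bd$ and variance $O(d)$. Thus, with probability $1-O(n^{-1/2})$,
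$$\|\Delta^\circ\|_F^2=(1+o(1))\,bd/a^2.\tag{12}$$

**• The contraction of the iteration**

**Lemma 4.** Assume (H′).

(i) Let $\mathcal L\in\mathcal C$ and $\|\Delta\|\le\Theta/2$. Then $\Delta^\perp=\Delta-P_T\Delta$ has tubal rank at most $r$, and $\|\Delta^\perp\|_F\preceq\|\Delta\|_F^2/\Theta$. If also $|\!|\!|\Delta|\!|\!|\preceq\sqrt n$, then
$$\|\Delta\|_\infty\preceq n^{-1/2}|\!|\!|\Delta|\!|\!|,\qquad \|\Delta_i-\Pi\Delta_i\|_2\preceq n^{-1/2}\|\Delta\|_F.$$

(ii) Let $\|\mathcal E\|\le\Theta/4$ and $\Delta^+=P_{\mathcal C}(\mathcal L^\star+\mathcal E)-\mathcal L^\star$. Then $\|\Delta^+\|\le2\|\mathcal E\|$, and
$$\|\Delta^+-P_T\mathcal E\|_F\preceq\frac{\|\mathcal E\|^2}{\Theta},\qquad \|\Delta_i^+-\Pi\mathcal E_i\|_2\preceq\|\mathcal E\|\Big(\frac{\|\mathcal E_i\|_2}{\Theta}+n^{-1/2}\Big).$$

*Proof.* We work in one Fourier slice $L^\star=U\Sigma V^H$, with projectors $P_U,P_V$.

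(i) The rank condition forces a Schur complement to vanish, which gives
$$\Delta^\perp=\big[(I-P_U)\Delta V\big]\,(\Sigma+U^H\Delta V)^{-1}\,\big[U^H\Delta(I-P_V)\big].$$
The middle factor has norm at most $2/\Theta$, and the first claims follow. By (8), the rows of the first factor and the columns of the last have norm $\preceq|\!|\!|\Delta|\!|\!|$. So the entries of $\Delta^\perp$ are $\preceq|\!|\!|\Delta|\!|\!|^2/\Theta$, and its rows have norm $\preceq|\!|\!|\Delta|\!|\!|\,\|\Delta\|_F/\Theta$. Applying (8) to $P_T\Delta$ and using $n\preceq\Theta$ completes the proof.

(ii) The residual $R=E-\Delta^+$ has norm $\sigma_{r+1}(L^\star+E)\le\|E\|$, so $\|\Delta^+\|\le2\|E\|$. Let $\hat P$ project onto the row space of the truncated matrix. Since $L^\star(I-\hat P)=-\Delta^+(I-\hat P)$,
$$\|\hat P-P_V\|=\|V^H(I-\hat P)\|\le2\|E\|/\Theta.$$
As $R\hat P=0$, we get $\|RV\|\le2\|E\|^2/\Theta$, and likewise for $U^HR$. Now use $\Delta^+-P_TE=(\Delta^+)^\perp-P_TR$ and part (i).

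For the rows, write $\Delta^+=EP_V+E(\hat P-P_V)-L^\star(I-\hat P)$. The last term has its columns in the range of $U$ and has norm at most $2\|E\|$. $\square$

For a fixed $\eta\in(0,1/20]$, define the region
$$\mathfrak B_\eta=\big\{\mathcal L\in\mathcal C:\ |\!|\!|\Delta|\!|\!|\le n^{1/2-\eta},\ \|\Delta\|_F\le n^{1-3\eta}\big\}.$$
Put $\nu=N^{-2}$. We call $\mathcal W$ a *trimmed residual* of $\Delta$ if, for some $\tau$ within $\nu$ of $\tau(\mathcal L^\star+\Delta)$, each $\mathcal W_e$ is

- within $\nu$ of $x_e$ when $|x_e|<\tau-\nu$;
- within $\nu$ of $0$ when $|x_e|>\tau+\nu$;
- within $\nu$ of one of these two values otherwise.

The tolerance covers ties and small proximal weights.

**Lemma 5.** Assume (A) and (H′). With probability $1-O(n^{-\eta/4})$, the following holds for all $\Delta=s(\mathcal L-\mathcal L^\star)$ with $\mathcal L\in\mathfrak B_\eta$ and $s\in[0,1]$, and for all trimmed residuals $\mathcal W$ of $\Delta$:

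(a) $\|\Pi(\mathcal W_i+a\Delta_i)\|_2\preceq n^{1/2-2\eta}$ for every $i$;

(b) $\|\mathcal W\|\preceq n^{1/2+\eta}+\|\Delta\|_F$;

(c) $\|P_T(\mathcal W+a\Delta)-a\Delta^\circ\|_F\preceq n^{-\eta/4}(\sqrt n+\|\Delta\|_F)$.

*Proof.* By Lemma 4 and (11), both $\|\Delta\|_\infty$ and $|\tau-\tau_0|$ are at most a deterministic $\delta$ with $n^{-\eta}\le\delta\preceq n^{-\eta}$.

Firstly, we prove (a). Write $\Delta_i=v+y$ with $v=\Pi\Delta_i$. Then $\|v\|_\infty\preceq n^{-\eta}$ and $\|y\|_2\preceq n^{1/2-3\eta}$. Let $\zeta=n^{-2\eta}$.

We apply Lemma 2 twice to row $i$, with $k\preceq1$ parameters. Uniformly in $v\in\mathbb V$, in $\tau$ and in unit vectors $w\in\mathbb V$, it gives
$$\#\big\{e:\big||\xi_e-v_e|-\tau\big|\le2\zeta\big\}\preceq n^{1-2\eta},\qquad \big|\langle\psi_\tau(\Xi_i-v)+M_\tau(v),w\rangle\big|\preceq1.$$
Also $\#\{e:|y_e|>\zeta\}\preceq n^{1-2\eta}$. Let $H_i$ be the union of the two counted sets.

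Outside $H_i$, we have $|\mathcal W_e-\psi_\tau(\xi_e-v_e)|\le|y_e|+\nu$. On $H_i$, the difference is bounded. Hence $\|\mathcal W_i-\psi_\tau(\Xi_i-v)\|_1\preceq n^{1-2\eta}$. Now (8) and (10) give (a), after a union bound over rows and columns.

Secondly, we compare $\mathcal W$ with $\psi_\tau(\Xi-\Delta)$. They differ by at most $\nu$ outside the set $H=\{e:||x_e|-\tau|\le\nu\}$, and by $O(1)$ on it. Let $U$ be the supremum of $|H|$ over all parameters. Lemma 2, applied to the indicators with $k\preceq n$, gives
$$\mathbb EU\le C\nu N+C\sqrt{k\Lambda\,\mathbb EU}+C.$$
So $\mathbb EU\preceq n$, and $U\preceq n^{1+\eta/4}$ with the stated probability. The part of $H$ in row $i$ lies in $H_i$, and similarly for columns. By (9),
$$\|\mathcal W-\psi_\tau(\Xi-\Delta)\|_F\preceq n^{1/2+\eta/8},\qquad \|P_T(\mathcal W-\psi_\tau(\Xi-\Delta))\|_F\preceq n^{1/2-7\eta/8}.\tag{13}$$

Thirdly, apply Lemma 2 to $f_e=w_e\psi_\tau(\xi_e-\Delta_e)$, where $w$ has tubal rank one and unit Frobenius norm. This gives $\|\psi_\tau(\Xi-\Delta)+M_\tau(\Delta)\|\preceq\sqrt n$. Together with (10) and (13), it proves (b).

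Finally, take $f_e=w_e[\psi_\tau(\xi_e-\Delta_e)-\psi_{\tau_0}(\xi_e)]$ for unit tensors $w\in T$. Its mean is $-w_eM_\tau(\Delta_e)$. Let $B=\{e:||\xi_e|-\tau_0|\le2\delta\}$. The bracket is at most $\delta$ in modulus outside $B$ and is bounded on $B$.

Let $k_B$ be the largest number of elements of $B$ in a row or column. Chernoff's bound gives $\mathbb Ek_B\preceq\delta n$. By duality, (9) gives $\sum_{e\in B}w_e^2\le4hk_B$. Therefore $\mathbb E\sup\sum_ef_e^2\preceq\delta$, and Lemma 2 yields
$$\mathbb E\sup\big\|P_T\big[\psi_\tau(\Xi-\Delta)-\psi_{\tau_0}(\Xi)+M_\tau(\Delta)\big]\big\|_F\preceq n^{1/2-\eta/2}.$$
Markov's inequality, (10) and (13) prove (c). $\square$

**Proposition 1.** On the events of Lemma 5 and (12), let $\mathcal L\in\mathfrak B_\eta$, and let $\mathcal W$ be a trimmed residual of $\Delta$. Then $\mathcal L^+=P_{\mathcal C}(\mathcal L+\mathcal W)$ lies in $\mathfrak B_\eta$, and
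$$\|\Delta^+-\Delta^\circ\|_F\le(1-a/2)\|\Delta-\Delta^\circ\|_F+n^{1/2-\eta/5},\qquad |\!|\!|\Delta^+|\!|\!|\le(1-a)|\!|\!|\Delta|\!|\!|+n^{1/2-3\eta/2}.\tag{14}$$

*Proof.* Apply Lemma 4(ii) to $\mathcal E=\Delta+\mathcal W$. We have $\|\mathcal E_i\|_2\preceq\sqrt n$ and $\|\mathcal E\|\preceq n^{1/2+\eta}+\|\Delta\|_F$. Therefore
$$\|\mathcal E\|^2/\Theta\preceq n^{2\eta}+n^{-3\eta}\|\Delta\|_F.$$
By Lemma 5(c), $P_T\mathcal E-\Delta^\circ$ equals $(1-a)P_T(\Delta-\Delta^\circ)$ up to an error $\preceq n^{-\eta/4}(\sqrt n+\|\Delta\|_F)$. Since $\|\Delta^\circ\|_F\preceq\sqrt n$, the first inequality follows.

By Lemma 5(a), $\Pi\mathcal E_i$ equals $(1-a)\Pi\Delta_i$ up to an error $\preceq n^{1/2-2\eta}$. The row error in Lemma 4(ii) is $\preceq n^{1/2-3\eta}$. This gives the second inequality. For large $n$, the two inequalities preserve $\mathfrak B_\eta$. $\square$

**• The location of the minimizers**

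Theorem 1 still permits a few completely wrong rows. We exclude them by replacing them with a skeleton interpolation [18] of the remaining block.

**Proposition 2.** Assume (4), (A) and (H′), and fix $\varepsilon\in(0,1/4]$. With probability tending to one, every minimizer $\mathcal L$ of $F$ over
$$\mathfrak D_\varepsilon=\{\mathcal L\in\mathcal C:\|\Delta\|_F\le\Theta n^{-\varepsilon}\}$$
satisfies $\|\Delta\|_F\preceq\sqrt n$ and lies in $\mathfrak B_{\varepsilon/5}$.

*Proof.* Theorem 1 gives $Q(\Delta)\preceq n$. Call row $i$ *heavy* if $Q(\Delta_i)>n^{1-\varepsilon/2}$, and define heavy columns likewise. Their number is $\preceq n^{\varepsilon/2}$. Let $I$ and $J$ be the remaining rows and columns.

Firstly, we bound the block $\Delta_{IJ}$. In each Fourier slice, $U_I^HU_I$ and $V_J^HV_J$ have all eigenvalues at least $1/2$. Thus $\mathcal L^\star_{IJ}$ has slices of rank $r$, with parameters $2h$ and $\Theta/2$.

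Split $\Delta_{IJ}$ into its entries of modulus at most one and the rest. The first part has norm $\preceq\sqrt n$. The second has at most $n^{1-\varepsilon/2}$ nonzero entries in each row and column. By (9), its projection on the tangent space of the block has norm $o(\|\Delta_{IJ}\|_F)$. By Lemma 4(i), the normal component of $\Delta_{IJ}$ also has norm $o(\|\Delta_{IJ}\|_F)$. Hence
$$\|\Delta_{IJ}\|_F\preceq\sqrt n.\tag{15}$$

Secondly, we build a competitor. In each Fourier slice, let $A$ be the $n\times|I|$ matrix that is the identity on the rows in $I$ and has row $U(i,:)U_I^\dagger$ for $i\notin I$. Define $B$ from $V$ and $J$ in the same way. Then $L^\star=AL^\star_{IJ}B^H$.

Let $\mathcal L'$ be the real tensor with Fourier slices $AL_{IJ}B^H$. It lies in $\mathcal C$ and agrees with $\mathcal L$ on $I\times J$. Its error $\Delta'$ has slices $A\Delta_{IJ}B^H$.

The added rows of $A$ and $B$ have norm at most $\sqrt{2h}$, and $\|A\|,\|B\|\le2$. By (15), $\|\Delta'\|_F\preceq\sqrt n$, and every heavy row or column of $\Delta'$ has norm $\preceq1$. In particular $\mathcal L'\in\mathfrak D_\varepsilon$. By (11), $\tau=\tau(\mathcal L')$ lies in $[\tau_-,\tau_+]$.

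Thirdly, let $i$ be a heavy row. By (15), each Fourier slice of $\mathcal L_{IJ}$ has $r$ singular values above $\Theta/4$. Its row space therefore contains the restriction to $J$ of every row of $\mathcal L$ and of $\mathcal L'$. So we can write
$$(\mathcal L-\mathcal L')(i,J)=z*\mathcal L_{IJ},\qquad \|z\|_F\preceq\|\Delta-\Delta'\|_F/\Theta\le2n^{-\varepsilon}.$$
Put $v=z*\mathcal L^\star(I,:)\in\mathbb V$. Then $\Delta(i,J)=v(J)+y$, where $y=z*\Delta_{IJ}+\Delta'(i,J)$ satisfies $\|y\|_1\preceq n^{1-\varepsilon}$.

The functions $\ell_\tau$ and $\min(x^2,1)$ are bounded and Lipschitz, and only $\preceq n^{\varepsilon/2}$ entries of the row lie outside $J$. Hence $Q(v)\ge n^{1-\varepsilon/2}/2$. We apply Lemma 3 to the family $\mathbb V$ on each row, with $k=rn_3$. Passing back from $v$ to $\Delta$ gives
$$\sum_{e\in(i,J)}\big[\ell_\tau(\xi_e-\Delta_e)-\ell_\tau(\xi_e)\big]\ge\frac\gamma4\,n^{1-\varepsilon/2}.$$
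The corresponding sum for $\Delta'$ is at most $C\|\Delta_i'\|_1\preceq\sqrt n$. The penalty of $\mathcal L'$ on this row is $\preceq1$, because $p(\xi_e-\Delta'_e)\le(\Delta'_e)^2$.

The same bounds hold for heavy columns. The intersections of heavy rows with heavy columns change the $\ell_\tau$ terms by $\preceq n^{\varepsilon/2}$ per heavy row. If any heavy row or column exists, it follows that $\Phi_\tau(\mathcal L)>\Phi_\tau(\mathcal L')$. By Lemma 1, this contradicts minimality.

Finally, there are no heavy rows or columns, so (15) gives $\|\Delta\|_F\preceq\sqrt n$. Lemma 4(i) then gives $\|\Delta_i-\Pi\Delta_i\|_2\preceq1$. Splitting $\Delta_i$ at modulus one and using (8),
$$\|\Pi\Delta_i\|_2\le n^{1/2-\varepsilon/4}+o(\|\Delta_i\|_2).$$
Thus $|\!|\!|\Delta|\!|\!|\le2n^{1/2-\varepsilon/4}\le n^{1/2-\varepsilon/5}$. $\square$

*Proof of Theorem 2.* By Theorem 1 and (H), a global minimizer has $\|\Delta\|_F\preceq c\sqrt n\preceq\Theta n^{-1/2}$. It therefore minimizes $F$ over $\mathfrak D_{1/4}$, and it lies in $\mathfrak B_{1/20}$ by Proposition 2.

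By (5) and Lemma 4(i), all its residuals have modulus at most $c$. So an optimal $\hat{\mathcal S}$ removes the $q$ largest residuals, and $\mathcal W=\mathcal X-\hat{\mathcal L}-\hat{\mathcal S}$ is a trimmed residual. Optimality in $\mathcal L$ means that $\hat{\mathcal L}=P_{\mathcal C}(\hat{\mathcal L}+\mathcal W)$.

Now (14) with $\Delta^+=\Delta$ gives $\|\Delta-\Delta^\circ\|_F\le(2/a)n^{1/2-1/100}$. Since $d\ge n$, (12) completes the proof. $\square$

*Proof of Theorem 3.* (i) The first iterate is $P_{\mathcal C}(\mathcal L^\star+\mathcal E)$, where $\mathcal E$ differs from $\Xi$ by at most $N^{-3}$ in each entry. The entries of $\Xi$ are independent, centered and sub-Gaussian with scale $O(c)$. Standard bounds [19] give, with probability tending to one and for all $i$,
$$\|\Xi\|\preceq c\sqrt n,\qquad \|\Xi_i\|_2\preceq c\sqrt n,\qquad \|\Pi\Xi_i\|_2\preceq c.$$
Lemma 4(ii) and (H) then give $\|\Delta^1\|_F\preceq c\sqrt n$ and $|\!|\!|\Delta^1|\!|\!|\preceq c$. Since $c\le n^{1/2-\varepsilon}$, we have $\mathcal L^1\in\mathfrak B_\eta$ for $\eta=\min(\varepsilon/4,1/20)$.

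Suppose that $\mathcal L^t\in\mathfrak B_\eta$ for some $t\ge1$. The tensor projected in the step producing $\mathcal S^t$ has entries of modulus at most $c$, and is within $\nu/2$ of $\mathcal X-\mathcal L^t$ entrywise. Hence
$$\mathcal W=\frac{\mathcal X-\mathcal L^t-\mathcal S^t}{1+\vartheta_1}$$
is a trimmed residual, and $\mathcal L^{t+1}=P_{\mathcal C}(\mathcal L^t+\mathcal W)$. Proposition 1 therefore applies at every step. It gives $\|\Delta^t-\Delta^\circ\|_F\le Cn^{1/2-\eta/5}$ for all $t\ge C\log n$.

(ii) Take $\eta=1/20$. In the original units, stage $j$ satisfies (A) and (H′) with Gaussian level $\sigma_j=(\sigma^2+4^{-j}c^2)^{1/2}$. The events of Proposition 1 hold for all $n^{o(1)}$ stages with probability tending to one. They are uniform over the region, so the starting points may depend on the data.

Since $\sigma_0$ is of order $c$, the argument in (i) places the first iterate in the region of stage $0$. By (14), the output of stage $j$ satisfies
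$$\|\Delta\|_F\preceq\sigma_j\sqrt n,\qquad |\!|\!|\Delta|\!|\!|\le C\sigma_jn^{1/2-3\eta/2}.$$
Consecutive levels, including the final level $\sigma$, differ by a factor of at most two. So this output lies in the region of the next stage, and the last stage gives (7).

The comparison with $\hat{\mathcal L}$ follows from Theorem 2. $\square$

## 4. Discussion

**The influence of the parameter $q$.** The factor $b/a^2$ is the classical asymptotic variance of least trimmed squares [12]. Theorem 2 shows that CTSD pays this factor once for each of the $d$ parameters of the image, with no further term for the $q$ parameters of $\mathcal S$.

Suppose that the outliers are large, in the sense that their modulus divided by $\sigma$ tends to infinity in probability. Define $z$ by
$$\mathbb P(|Z|>z)=\frac{\beta-\rho}{1-\rho}.\tag{16}$$
Then $\tau_0/\sigma\to z$, and both $a$ and $b/\sigma^2$ tend to $(1-\rho)\mathbb E[Z^2;|Z|\le z]$. Hence
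$$\|\hat{\mathcal L}-\mathcal L^\star\|_F^2=(1+o(1))\,\frac{\sigma^2d}{1-\rho}\cdot\frac1{\mathbb E[Z^2;|Z|\le z]}.$$
The factor $\sigma^2d/(1-\rho)$ is the Cramér–Rao value for an observer who knows the corrupted entries and discards them. The last factor is the cost of overestimating $q$, and it tends to one as $\beta\downarrow\rho$. Table 1 evaluates it.

**Table 1.** The asymptotic cost of overestimating $q$ for $\rho=0.2$.

| $\beta$ | 0.21 | 0.25 | 0.30 | 0.50 |
|---|---|---|---|---|
| Error ratio | 1.11 | 1.48 | 2.01 | 6.78 |
| PSNR loss (dB) | 0.5 | 1.7 | 3.0 | 8.3 |

**The influence of the parameter $c$.** In [1], the $l_\infty$ constraint keeps the iterates bounded. It also protects the minimizer. Our example uses the divergence mechanism that makes low-rank plus sparse sets non-closed [20].

**Theorem 4.** Let $n_1=n_2=n$, $n_3=n^{o(1)}$ and $r=1$. Let the outliers be uniform on $[-1,1]$, and let $\sigma\sqrt\Lambda\to0$. With $z$ as in (16), suppose that
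$$\rho z^2+(1-\rho)\,\mathbb E\min(Z^2,z^2)>2.\tag{17}$$
There is a tensor $\mathcal L^\star$ with entries in $\{0,1\}$ and $\mu=O(1)$ for which the following holds with probability tending to one.

(i) For $c=2$, every global minimizer satisfies (7).

(ii) For $c=\infty$ and any fixed $\varepsilon>0$, every $\mathcal L\in\mathcal C$ with $F(\mathcal L)\le\inf_{\mathcal C}F+\sigma^2$ satisfies $\|\mathcal L-\mathcal L^\star\|_F>n^{-\varepsilon}\|\mathcal L^\star\|_F$.

For $\rho>0$, condition (17) holds whenever $\beta$ is close enough to $\rho$. One example is $\rho=0.2$, $\beta=0.205$.

*Proof.* Let $K$ be a set of $\lceil\alpha n\rceil$ columns, where $\alpha>0$ is a small constant. Let $\mathcal L^\star$ equal one on the columns $K$ of the first frontal slice, and zero elsewhere. Then $\Theta=\|\mathcal L^\star\|_F\ge\sqrt\alpha\,n$ and $\mu\le1/\alpha$. Part (i) follows from Theorem 2.

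For (ii), we may take $\varepsilon\le1/4$. We again scale so that $\sigma=1$, and write $A$ for the resulting nonzero value of $\mathcal L^\star$.

Firstly, let $\mathcal L$ minimize $F$ over $\mathfrak D_\varepsilon$. By Proposition 2, it lies in $\mathfrak B_{\varepsilon/5}$ and $\|\Delta\|_F\preceq\sqrt n$. For $c=\infty$, the function $s\mapsto F(\mathcal L^\star+s\Delta)$ is a minimum of finitely many quadratics. Its derivative is almost everywhere $-2\langle\mathcal W_s,\Delta\rangle$, where $\mathcal W_s$ is a trimmed residual of $s\Delta$.

Lemmas 4(i) and 5(b) give $\langle\mathcal W_s,\Delta^\perp\rangle=o(n)$. Integrating Lemma 5(c) over $s$,
$$F(\mathcal L)-F(\mathcal L^\star)=a\|P_T\Delta\|_F^2-2a\langle\Delta^\circ,P_T\Delta\rangle+o(n)\ge-a\|\Delta^\circ\|_F^2-o(n).$$
Since $b/a\to1$ and $d\le2nn_3$, (12) shows that the right side is at least $-(2+o(1))nn_3$.

Secondly, define $\mathcal L'(i,j,:)=u_iv_j$. The scalars are $u_1=M$ and $u_i=A$ for $i>1$. The tube $v_j$ is $(1,0,\dots,0)$ for $j\in K$, and is $\mathcal X(1,j,:)/M$ otherwise. This tensor has tubal rank one.

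It fits the first row exactly outside $K$, and it spoils at most $|K|$ entries of that row. On all other rows it tends to $\mathcal L^\star$ as $M\to\infty$. For large $M$, (11) gives $\tau(\mathcal L')=\tau_0+o(1)$. Lemma 1 and the law of large numbers then yield
$$F(\mathcal L^\star)-F(\mathcal L')\ge nn_3\big[(1-\alpha)\,\mathbb E\ell_{\tau_0}(\xi_e)-\alpha\tau_0^2-o(1)\big].$$
The expectation tends to the left side of (17). For small $\alpha$, the bracket exceeds two by a fixed amount. Thus the minimum of $F$ over $\mathfrak D_\varepsilon$ exceeds $\inf_{\mathcal C}F$ by a quantity of order at least $nn_3$. $\square$

## 5. Conclusion

With independent outliers and positive Gaussian noise, CTSD tolerates an $l_0$ budget that is too large by a fixed fraction of the entries. Under (A) or (B), its global minimizers obey error bounds that need no incoherence. Under (A) and (H), their error has an explicit limit, and PAM with small weights or with continuation attains it. The $l_\infty$ constraint cannot be dropped from the result on global minimizers.

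Several cases remain open. Theorems 2 and 3 require $n_3=n^{o(1)}$ and the exact rank in every Fourier slice. Theorem 3 uses the exact t-SVD and very small proximal weights. Dependent noise, such as stripes and dead lines, is not covered.
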